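# Learning sets of bounded size from worst-case requests

Claude

*Autonomous unpublished manuscript*

**Keywords:** Online learning, VC dimension, Caching, Ranking, Minimax regret

**Abstract.** An online algorithm holds $N$ out of $n$ items and is charged for every request it misses. It is compared with the best member of a given family of $N$-item sets, but may itself hold any $N$ items. We show that worst-case requests are then essentially no harder than independent ones. For every family of VC dimension $d$, the minimax regret over $T$ trials is $O(\sqrt{dT}+d\ln(en/N))$, however large the family or its Littlestone dimension may be. The first term is optimal already for i.i.d. requests, and the second is optimal up to a doubly logarithmic factor. When the adversary is limited by a number of hits instead of trials, uniformly random requests are exactly the worst case, for every family. For combining initial segments of $K$ lists we obtain regret $\sqrt{2KT}$, independently of the list length. With duplicates, where finding the best combined list is NP-hard, we achieve regret $O(\sqrt{KT})$ for the true miss count in polynomial time. The same bound holds for ranked output, under any decreasing position weights.

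## 1. Introduction

We study online algorithms that catch requests with a set of fixed size. There are $n$ items and a family $\mathcal C$ of *comparators*, each a set of $N$ items. In every trial the algorithm chooses at most $N$ items, and then one item is requested. The regret is the expected number of misses of the algorithm minus that of the best comparator in hindsight. The chosen set may be a cache, a page of search results, or a prediction region of prescribed volume.

Our starting point is the problem of Warmuth, Koolen and Helmbold [22]. They are given $K$ lists of length $N$, and a comparator is a *combined list*: a union of initial segments of total size $N$. They run Hedge [7] over all combined lists and meet three obstacles. First, the regret must grow with the list length, as $\sqrt{T\ln N}$ already for two lists. Second, if the lists share items, then small regret in polynomial time would imply RP = NP. Third, they could not extend the method to ranked output, because algorithms run for different sizes need not choose nested sets.

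All three obstacles concern algorithms that output combined lists. A cache, however, can hold any $N$ items. We show that this freedom removes all three, without any extra capacity. The first is an instance of a general phenomenon, which is our main result (Theorem 4.1): for every family of VC dimension $d$, the minimax regret against arbitrary request sequences is

$$
O\Big(\sqrt{dT}+d\ln\frac{en}{N}\Big). \tag{1}
$$

The leading term is the rate of statistical learning, with no logarithmic factor. The number of items enters only through the fraction $N/n$ that fits in the cache.

**Why the size constraint helps.** The lower bound of [22] is a binary search. At each stage the adversary requests two items whose depths in the two lists sum to $N+1$, so a combined list must give up one of them. But a cache holding a random $N$ of the $N+1$ items involved misses each with probability only $1/(N+1)$. Fine distinctions between comparators need not be learned, since it is cheap to cover both alternatives.

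This suggests rounding each comparator up to one of a few slightly larger sets. That approach needs bounds on bracketing numbers, which the VC dimension does not provide [21]. We compare the adversary with a stream of uniformly random requests instead.

**Previous work.** General-purpose methods give regret $O(\sqrt{T\ln|\mathcal C|})$ [7], or $O(\sqrt{LT})$ where $L$ is the Littlestone dimension [18,4]. Neither quantity is bounded in terms of $d$ and $n/N$: two lists have $d\le2$ and $n/N=2$, while $L$ grows like $\log N$. No-regret caching [16,5] treats the family of all $N$-item sets, for which the rate is $\sqrt{NT}$.

Bounds in terms of the VC dimension are known when the adversary is forced to be smooth [10,9], or when the algorithm may abstain for free on adversarial inputs [8]. The agnostic results of Montasser [15] in the latter model assume bounded bracketing numbers. In our model the adversary is unrestricted and every miss counts. Srinivas [19] studies the reverse problem for intervals, fixing the coverage and minimizing the volume, and proves that arbitrary sequences are then much harder than exchangeable ones.

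**Random playouts.** We prove (1) by minimax duality. We also give an explicit algorithm, which runs in polynomial time given a batch optimizer for $\mathcal C$, and whose bound is larger by at most a factor $O(\sqrt{\ln(en/N)})$. It is exactly minimax when the number of hits of the best comparator is bounded in advance. The construction adapts the random playouts of Abernethy, Warmuth and Yellin [2,1]. The additional point is that the playout probabilities never exceed $1/N$, so they can be scaled up to fill a cache of size $N$.

**Consequences for lists.** For disjoint lists the regret is at most $\sqrt{2KT}$, and at least $\sqrt{KT}/10$ when $2\le K\le\min\{N,T\}$. With duplicates and changing list contents we get $2\sqrt{2KT}+2$ in polynomial time, where [22] bounds only a linear surrogate of the loss. The same bound holds against the best interleaving of the lists, which answers the ranking question of [22, Section 7]. The bounds of [22] are stated in terms of the number of misses of the best combined list, and they remain preferable when that number is very small.

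**Outline of the paper.** Section 2 fixes the setting. Section 3 develops the playout algorithm, and Section 4 proves (1). Lower bounds follow in Section 5. Duplicates and ranking are treated in Sections 6 and 7, and Section 8 lists open problems.

## 2. Setting

Let $X$ be the set of $n$ items, and let $\mathcal C$ be a nonempty family of $N$-element subsets of $X$ with VC dimension at most $d$, where $d\ge1$. In trial $t$, Learner draws a set $S_t$ of at most $N$ items, and Adversary requests $x_t$ without seeing $S_t$.

For a vector $G\in\mathbb R^X$ and a set $c$ we write $G(c)=\sum_{i\in c}G_i$. The unit vector of item $i$ is $e_i$. If $G$ counts the requests to each item, then the regret is

$$
\max_{c\in\mathcal C}G(c)-\sum_t \mathbb P(x_t\in S_t).
$$

We denote its minimax value over $T$ trials by $R_T$. All constants hidden in $O(\cdot)$ are absolute.

**Fact 2.1** (Systematic sampling [14]). *If $y\in[0,1]^X$ and $\sum_i y_i\le N$, then one can draw in linear time a set of at most $N$ items that contains each $i$ with probability $y_i$.*

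Thus a strategy for Learner is a map from past requests to such vectors $y$. Our upper bounds hold for each request sequence separately.

For $K$ disjoint lists, $X$ is the set of $KN$ *slots* and $\mathcal C$ is the family of combined lists. The contents of the slots may change and are announced before each trial. Requests for items on no list can be ignored. A shattered set has at most one slot per list, so the VC dimension is at most $K$.

We use two standard facts about VC classes.

**Fact 2.2** (Haussler [11]). *For $0<k\le n$ there is a subfamily $\mathcal N\subseteq\mathcal C$ of size at most $e(d+1)(2en/k)^d$ such that every $c\in\mathcal C$ has some $c'\in\mathcal N$ with $|c\triangle c'|\le k$.*

**Fact 2.3** (See Appendix A). *Let $\mathcal A$ be a family of subsets of an $m$-element set, with VC dimension at most $d$. Let all its members have size at most $k$, where $0<k\le m$. If the $Z_i$ are independent Poisson variables of mean $\mu$, then*

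$$
\mathbb E\max_{A\in\mathcal A}\big|Z(A)-\mu|A|\big|
=O\Big(\sqrt{d\mu k\ln\frac{em}{k}}+d\ln\frac{em}{k}\Big).
$$

Throughout, *fake requests* arrive at each item according to independent Poisson processes of rate $1/N$. The vector $Z^s$ counts them up to time $s$. Note that every comparator receives fake requests at rate exactly one.

## 3. The minimax algorithm for a hit budget

In this section the number of trials is unlimited. Instead, Adversary promises that no comparator gets more than $H$ hits, for a given integer $H\ge1$. In a game of $T$ trials, $H=T$ is always a valid promise.

### 3.1. The algorithm

Let $G$ count the requests so far. A *playout* adds fake requests until some comparator has $H$ hits. Its duration is

$$
\tau(G):=\inf\Big\{s\ge0:\ \max_{c\in\mathcal C}\,(G+Z^s)(c)\ge H\Big\}.
$$

Learner holds item $i$ with probability

$$
y_i:=\mathbb E\,\tau(G)-\mathbb E\,\tau(G+e_i).
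$$

We check that this is feasible, using the same fake requests in both playouts. Clearly $y_i\ge0$. At time $\tau(G+e_i)$, some comparator has at least $H-1$ hits without the extra request $e_i$. Its next fake request arrives after an expected time of one. Hence $y_i\le1$.

Next, the interval $(\tau(G+e_i),\tau(G)]$ consists of exactly those times at which a fake request for $i$ would end the playout from $G$. Such requests arrive at rate $1/N$, so

$$
y_i/N=\mathbb P(\text{the playout from } G \text{ ends with a request for } i). \tag{2}
$$

These events are disjoint, and therefore $\sum_i y_i\le N$.

The expected hits of Learner telescope to $\mathbb E\tau(0)-\mathbb E\tau(G)$, where $G$ is now the final count vector. Waiting for the best comparator alone to reach $H$ shows that $\mathbb E\tau(G)\le H-\max_cG(c)$. So the regret is at most $H-\mathbb E\tau(0)$.

### 3.2. Uniform requests are the worst case

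Let Adversary request uniformly random items until some comparator has $H$ hits. This is the sequence of requests in a playout from $0$. Fake requests arrive at total rate $n/N$, so its expected length is $(n/N)\,\mathbb E\tau(0)$. Any Learner hits each request with conditional probability at most $N/n$. Its expected regret is therefore at least $H-\mathbb E\tau(0)$.

To estimate this value, write $\tau=\tau(0)$. On the event $\tau\le H$, a comparator that reaches $H$ hits at time $\tau$ collects, in conditional expectation, $H-\tau$ more by time $H$. Hence $\mathbb E(H-\tau)_+\le\mathbb E(\max_cZ^H(c)-H)_+$. We have proved:

**Theorem 3.1.** *For every family $\mathcal C$, the minimax regret with hit budget $H$ equals $H-\mathbb E\tau(0)$. It is attained by the playout algorithm and forced by uniformly random requests. It is at most*

$$
W(H):=\mathbb E\Big(\max_{c\in\mathcal C}Z^H(c)-H\Big)_+.
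$$

By Fact 2.3, $W(H)=O\big(\sqrt{dH\ln(en/N)}+d\ln(en/N)\big)$.

To implement the algorithm, estimate (2) from $m$ playouts and truncate the resulting $\hat y_i$ at one. The vector $\hat y$ is feasible, and $\mathbb E|\hat y_i-y_i|\le\sqrt{N/m}$. So $m=NT^2$ playouts per trial add at most one to the regret over $T$ trials. A playout has expected length at most $nH/N$, and each step needs one evaluation of a maximum over $\mathcal C$. For disjoint lists this maximum is computed by the dynamic program of [22].

### 3.3. Disjoint lists

Let $G_k(j)$ be the sum of $G$ over the top $j$ slots of list $k$. For a price $\lambda\ge0$ per slot, define

$$
f_k(G,\lambda):=\max_{0\le j\le N}\big(G_k(j)-\lambda j\big)\ \ge 0.
$$

Every combined list satisfies $G(c)\le\lambda N+\sum_kf_k(G,\lambda)$.

Kingman's inequality [13] says that a random walk started at zero, with i.i.d. increments of mean $-a<0$ and variance $v$, has expected supremum at most $v/(2a)$. For $\lambda=(H+b)/N$ with $b>0$, the walk defining $f_k(Z^H,\lambda)$ has $a=b/N$ and $v=H/N$. Thus $\mathbb Ef_k(Z^H,\lambda)\le H/(2b)$. Choosing $b=\sqrt{KH/2}$ gives, for any real $H>0$,

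$$
\mathbb E\Big[\lambda N+\sum_{k=1}^Kf_k(Z^H,\lambda)\Big]\le H+\sqrt{2KH}. \tag{3}
$$

The bracket is never below $H$, so $W(H)\le\sqrt{2KH}$.

**Corollary 3.2.** *For $K$ disjoint lists of any length, the minimax regret with hit budget $H$ is at most $\sqrt{2KH}$. In particular, $R_T\le\sqrt{2KT}$.*

## 4. The statistical rate for every VC class

The uniform adversary of Section 3 may use about $Hn/N$ trials, so setting $H=T$ is wasteful when $n\gg N$. We now remove the logarithm that this puts in the leading term.

**Theorem 4.1.** *For every family of $N$-element subsets of $n$ items with VC dimension at most $d$, and every $T$,*

$$
R_T=O\Big(\sqrt{dT}+d\ln\frac{en}N\Big).
$$

The proof has two ideas. First, any adversary can be reduced to one that only deletes requests from the uniform stream. Second, an adversary with only $T$ trials must delete most requests on most items. Comparators containing many such items fall behind, which confines the competition to a small part of $X$.

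Since $R_T\le T$, we may assume $T\ge d$. Put $\ell=\ln(en/N)$.

### 4.1. Reduction to deleting fake requests

Learner's strategies form a polytope, and the regret on each sequence is affine in the strategy. By the minimax theorem it suffices to fix a distribution on $X^T$, known to Learner, and to bound the expected regret.

Let $p_t$ be the conditional distribution of $x_t$ given the earlier requests. Let $\lambda_t\le1/N$ be its $N$th largest entry. Learner holds the $N$ most likely items, and hits with probability

$$
N\lambda_t+h_t,\qquad\text{where } h_t:=\sum_i\big(p_t(i)-\lambda_t\big)_+. \tag{4}
$$

We generate the requests in continuous time, starting each trial when the previous one ends. Suppose first that $\lambda_t>0$. During trial $t$ there are two kinds of events for each item $i$:

1. A fake request for $i$ is *accepted* with probability $\min\{1,p_t(i)/\lambda_t\}$, and otherwise deleted. We call this probability the *activity* of $i$, and denote its value at time $s$ by $a_s(i)$.
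2. Independently, *surplus* requests for $i$ arrive at rate $(p_t(i)-\lambda_t)_+/(N\lambda_t)$.

The first accepted or surplus request ends the trial and becomes $x_t$. The combined rate for item $i$ is $p_t(i)/(N\lambda_t)$. So $x_t$ has distribution $p_t$, it is a surplus request with probability $h_t$, and the duration of the trial is exponential with mean $N\lambda_t$. If $\lambda_t=0$, we draw $x_t$ from $p_t$ instantly and call it surplus.

Let $\Lambda$ be the total duration of the $T$ trials, and let $Y^s$ count the accepted requests up to time $s$. By (4), Learner's expected number of hits is $\mathbb E\Lambda$ plus the expected number of surplus requests. A comparator gains at most one from each surplus request. Hence the expected regret is at most

$$
\mathbb E\Big[\max_cY^\Lambda(c)-\Lambda\Big].
$$

We replace $\Lambda$ by the fixed time $\Theta:=2T$. Since $N\lambda_t\le1$, the duration $\Lambda$ is dominated by a sum of $T$ independent standard exponentials. Chebyshev's inequality gives $\mathbb P(\Lambda>\Theta)\le1/T$. As $Y^\Lambda(c)\le T$, stopping at $\min\{\Lambda,\Theta\}$ decreases the expectation by at most one.

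If $\Lambda<\Theta$, pick a comparator maximizing $Y^\Lambda$. During $(\Lambda,\Theta]$ give activity one to its items and zero to all others. It then gains hits at rate one, so continuing to time $\Theta$ does not decrease the expectation. With $Y:=Y^\Theta$, the expected regret is thus at most

$$
1+\mathbb E\max_c\big(Y(c)-\Theta\big). \tag{5}
$$

The activities are predictable, that is, determined by the strict past. The expected number of accepted requests is at most $T+\Theta$, so

$$
\mathbb E\,\frac1N\sum_{i\in X}\int_0^\Theta a_s(i)\,ds\le2\Theta. \tag{6}
$$

From here on we use nothing else about the adversary.

### 4.2. Confining the competition

Let $J\ge1$ be the least integer with $\Theta2^{-J}\le d$. For $0\le j\le J$, define the epoch $I_j:=(\Theta2^{-j-1},\Theta2^{-j}]$, of length $\theta_j=\Theta2^{-j-1}$. Note that $I_{j+1}$ immediately precedes $I_j$. For $0\le j<J$, let

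$$
A_j:=\Big\{i\in X:\ \int_{I_{j+1}}a_s(i)\,ds\ge\theta_{j+1}/2\Big\}.
$$

This set is known when $I_j$ begins. By (6),

$$
\mathbb E|A_j|\le\frac{2\Theta N}{\theta_{j+1}/2}=2^{j+4}N. \tag{7}
$$

Let $Z_j$ count all fake requests in $I_j$, and let $Z_*$ count those in $[0,\Theta2^{-J}]$. We track two kinds of fake requests along with their compensators (integrated rates). Those falling outside the sets $A_j$ give

$$
U(c):=\sum_{j<J}Z_j(c\setminus A_j),\qquad
\bar U(c):=\sum_{j<J}\frac{\theta_j|c\setminus A_j|}{N}.
$$

The deleted ones are counted by $V(c)$, with compensator

$$
\bar V(c):=\frac1N\sum_{i\in c}\int_0^\Theta\big(1-a_s(i)\big)\,ds.
$$

For $i\notin A_j$, the integral of $1-a_s(i)$ over $I_{j+1}$ is at least $\theta_{j+1}/2=\theta_j/4$. The epochs are disjoint, so

$$
\bar U(c)\le4\bar V(c). \tag{8}
$$

Counting requests, and using $|c|=N$, we have

$$
Y(c)=Z_*(c)+\sum_{j<J}Z_j(c\cap A_j)+U(c)-V(c),
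$$

$$
\Theta\ge\sum_{j<J}\theta_j=\sum_{j<J}\frac{\theta_j|c\cap A_j|}N+\bar U(c).
$$

Subtracting and applying (8) yields

$$
\begin{aligned}
Y(c)-\Theta\le{}& Z_*(c)+\sum_{j<J}\Big(Z_j(c\cap A_j)-\frac{\theta_j|c\cap A_j|}N\Big)\\
&+\Big(U(c)-\tfrac98\bar U(c)\Big)+\Big(\tfrac12\bar V(c)-V(c)\Big).
\end{aligned}\tag{9}
$$

We bound the expected maximum over $c$ of each of the four terms.

The first term has mean at most $d$ for each $c$. By Fact 2.3 its expected maximum is $O(d\ell)$.

For the second term, condition on the past at the start of $I_j$. Then $A_j$ is fixed, and the entries of $Z_j$ are independent Poisson variables of mean $\theta_j/N$. Apply Fact 2.3 to the sets $c\cap A_j$ with $k=N$, on the ground set $A_j$ padded with $N$ dummy items. By (7) and Jensen's inequality,

$$
\mathbb E\ln\frac{e(|A_j|+N)}{N}\le1+\ln(1+2^{j+4})\le j+4.
$$

A second use of Jensen's inequality bounds the contribution of all epochs by

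$$
\sum_{j<J}O\Big(\sqrt{dT2^{-j}(j+4)}+d(j+4)\Big)=O\big(\sqrt{dT}+dJ^2\big).
$$

This is $O(\sqrt{dT})$, because $J\le2+\log_2(T/d)$.

By Lemma 4.2 below, each of the last two terms contributes $O(d\ell+d\ln(\Theta/d))$, which is $O(d\ell+\sqrt{dT})$. Substituting into (5) proves Theorem 4.1. □

**Lemma 4.2.** *Keep each fake request in $[0,\Theta]$ with a predictable probability. Let $P$ count the kept requests and let $\bar P$ be its compensator. Then*

$$
\mathbb E\max_c\Big(P(c)-\tfrac98\bar P(c)\Big)
\quad\text{and}\quad
\mathbb E\max_c\Big(\tfrac12\bar P(c)-P(c)\Big)
$$

*are both at most $O(D)$, where $D:=d\ell+d\ln(\Theta/d)$.*

**Proof.** For fixed $c$ and real $\eta$, the exponential martingale of a counting process gives

$$
\mathbb E\exp\big(\eta P(c)-(e^\eta-1)\bar P(c)\big)\le1.
$$

Take $\eta=1/8$, for which $e^\eta-1\le\frac98\eta$, and $\eta=-1$, for which $1-e^\eta\ge\frac12$. Bounding a maximum of exponentials by their sum shows that, over any subfamily $\mathcal N$, both expected maxima are at most $8\ln|\mathcal N|$.

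Choose $\mathcal N$ by Fact 2.2 with $k=Nd/\Theta$, so that $\ln|\mathcal N|=O(D)$. If $|c\triangle c'|\le k$, then

$$
|\bar P(c)-\bar P(c')|\le\Theta k/N=d,\qquad
|P(c)-P(c')|\le Z^\Theta(c\triangle c').
$$

By Sauer's lemma, the symmetric differences of members of $\mathcal C$ form a family of VC dimension $O(d)$. Apply Fact 2.3 to those of size at most $k$. Here $\mu k=d$ and $d\ln(en/k)=D$, so the expected maximum of $Z^\Theta(c\triangle c')$ over such pairs is $O(D)$. Passing from $\mathcal N$ to $\mathcal C$ therefore costs $O(D)$. □

## 5. Lower bounds

We show that both terms of Theorem 4.1 are needed. The bounds hold for learners that may choose any $N$ items.

### 5.1. Lower bound using pairs of lists

Let $2\le K\le\min\{N,T\}$, and form $k=\lfloor K/2\rfloor\ge K/3$ pairs of lists. Write $N=n_1+\dots+n_k$ with integers $n_j\ge N/(2k)$. Mark the top $n_j$ slots in both lists of pair $j$. Adversary draws each request uniformly from the $2N$ marked slots, so Learner expects at most $T/2$ hits.

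Let $D_j$ be the difference between the numbers of requests to the two lists of pair $j$. Taking the better marked segment from each pair gives a combined list with $T/2+\frac12\sum_j|D_j|$ hits. We have

$$
v_j:=\mathbb ED_j^2=\frac{Tn_j}{N}\ge\frac T{2k}\ge1,\qquad
\mathbb ED_j^4\le v_j+3v_j^2\le4v_j^2.
$$

By Hölder's inequality, $\mathbb E|D_j|\ge v_j^{3/2}/(\mathbb ED_j^4)^{1/2}\ge\sqrt{v_j}/2$. The expected regret is thus at least $\frac k4\sqrt{T/(2k)}\ge\sqrt{KT}/10$.

**Theorem 5.1.** *For $2\le K\le\min\{N,T\}$, the minimax regret for $K$ disjoint lists satisfies*

$$
\sqrt{KT}/10\le R_T\le\sqrt{2KT}.
$$

*The lower bound holds for i.i.d. requests.*

Since this family has VC dimension at most $K$, the term $\sqrt{dT}$ cannot be improved.

### 5.2. Lower bound using paths in trees

Let $h\ge2$, and take $d$ complete trees of depth $h$ and arity $4h$. The items are the non-root nodes. A comparator consists of one root-to-leaf path in each tree, so $N=dh$. No two nodes of one tree are shattered, so the VC dimension is at most $d$. Also, $\ln(n/N)$ is of order $h\ln h$.

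Adversary keeps a pointer in each tree, initially at the root. It requests a node chosen uniformly among the children of all pointers, and moves the corresponding pointer there. Before each of the first $T=\lceil dh/2\rceil$ trials, fewer than $d/2$ pointers have reached a leaf. So each request is uniform over at least $2N$ items, and Learner misses with probability at least $1/2$. Some comparator contains all the requests. Hence $R_T\ge dh/4$, whereas $\sqrt{dT}=O(d\sqrt h)$.

**Theorem 5.2.** *For every $d$ there are families of VC dimension at most $d$, with $n/N$ arbitrarily large, and horizons $T$ of order $d\ln(n/N)/\ln\ln(n/N)$, for which $R_T\ge T/2$.*

## 6. Lists with duplicates in polynomial time

Now an item may occur on several lists, at most once on each. In the current trial, let $R(a)$ be the set of slots that hold item $a$. These sets are disjoint, and they may change arbitrarily between trials. As in [22], a combined list $c$ consists of $N$ slots, and it hits $a$ if $c\cap R(a)\ne\emptyset$. Learner holds at most $N$ distinct items.

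Finding the best combined list is NP-hard [22], so we work with a relaxation. If the slots have fractional weights $y_i$, then the usual concave relaxation of coverage [3] credits item $a$ with $\min\{1,y(R(a))\}$. Rounding to slots loses a constant factor. But Learner chooses items, and by Fact 2.1 it can realize these credits exactly.

### 6.1. The algorithm

Let $Q$ be the polytope of all $u\in[0,1]^X$ that are non-increasing down each list and satisfy $\sum_iu_i\le N$. Put $F(G):=\max_{u\in Q}u\cdot G$. The non-increasing vectors in $[0,1]^N$ are the mixtures of initial segments. So linear programming duality gives

$$
F(G)=\min_{\lambda\ge0}\Big[\lambda N+\sum_{k=1}^Kf_k(G,\lambda)\Big]. \tag{10}
$$

We smooth $F$ as in Follow the Perturbed Leader [12], using Poisson perturbations as in [9]. Fix a real $H>0$ and define

$$
\epsilon:=\sqrt{2K/H},\qquad \Phi(G):=\mathbb E\,F(G+Z^H).
$$

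By (3) and (10), $\Phi(0)\le(1+\epsilon)H$.

The algorithm keeps a vector $G$ over the slots, initially zero. In each trial it does the following:

1. Set $y_i:=\Phi(G+e_i)-\Phi(G)\ge0$ for each slot $i$.
2. Hold each item $a$ with probability $\min\{1,y(R(a))\}/(1+\epsilon)$.
3. If the requested item $a$ has $y(R(a))<1$, add one to $G_i$ for every $i\in R(a)$. Otherwise *skip* the update.

**Capacity.** Write $Z=Z^H$, and let $u^*\in Q$ attain $F(G+Z)$. Then $F(G+Z)-F(G+Z-e_i)\le u_i^*$. The Poisson identity $\frac HN\mathbb E\,g(Z+e_i)=\mathbb E[Z_i\,g(Z)]$ gives

$$
\frac HN\sum_iy_i
=\mathbb E\sum_iZ_i\big(F(G+Z)-F(G+Z-e_i)\big)
\le\mathbb E[u^*\cdot Z]\le\Phi(0).
$$

So $\sum_iy_i\le(1+\epsilon)N$. The sets $R(a)$ are disjoint, and hence step 2 is feasible.

**Regret.** Call $\min\{1,y(R(x_t))\}$ the *credit* of trial $t$. A skipped trial has credit one. In every other trial the credit is at least the increase of $\Phi$, by Lemma 6.2 below averaged over $Z$.

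Suppose that $s$ trials are skipped and that $G$ is the final vector. Let $c$ be the best combined list, with $H^*$ hits. Then $H^*\le s+G(c)$. Also $\Phi(G)\ge G(c)+H$, because the indicator of $c$ lies in $Q$. The total credit is therefore at least

$$
s+\Phi(G)-\Phi(0)\ge H^*-\epsilon H. \tag{11}
$$

If $H^*\le H$, the regret is at most

$$
H^*-\frac{H^*-\epsilon H}{1+\epsilon}\le2\epsilon H=2\sqrt{2KH}.
$$

**Running time.** Each $y_i$ is the mean of a $[0,1]$-valued variable that can be sampled by solving two linear programs. Let $\gamma=1/(KT)$. Average $O(\gamma^{-2}\ln(2KNT))$ samples, subtract $\gamma/2$, and truncate at zero. By Hoeffding's inequality, with probability at least $1-1/T$ all estimates in all trials lie in $[y_i-\gamma,y_i]$.

Use the estimates in steps 2 and 3, and hold nothing if they are infeasible. When all estimates are accurate, step 2 is feasible and (11) loses at most $K\gamma$ per trial. The failure event costs at most one more in expectation. This proves:

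**Theorem 6.1.** *Consider $K$ lists with duplicates and changing contents, and let $H\le T$ be a given upper bound on the hits of the best combined list (for example $H=T$). There is an algorithm, running in time polynomial in $K$, $N$ and $T$, whose expected number of misses exceeds that of the best combined list by at most $2\sqrt{2KH}+2$.*

The order $\sqrt{KT}$ is optimal by Theorem 5.1. There is no conflict with the hardness result of [22], since the algorithm never has to exhibit a good combined list.

Inequality (11) does not use $H^*\le H$. So with a cache of size $\lceil(1+\epsilon)N\rceil$ we can set $H=2K/\epsilon^2$ and omit the division in step 2. With exact values $y_i$, the regret is then at most $2K/\epsilon$ on sequences of *any* length.

### 6.2. Updating several lists at once

It remains to show that simultaneous updates on different lists do not reinforce each other. The proof is the lattice exchange argument of Topkis [20].

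**Lemma 6.2.** *If $R$ contains at most one slot from each list, then*

$$
F\Big(G+\sum_{i\in R}e_i\Big)-F(G)\le\sum_{i\in R}\big(F(G+e_i)-F(G)\big).
$$

**Proof.** Let $g(\lambda)$ be the bracket in (10). For the slot $i$ at depth $r$ of list $k$, put $\delta_i(\lambda):=f_k(G+e_i,\lambda)-f_k(G,\lambda)$. Since the slots of $R$ lie on different lists,

$$
F\Big(G+\sum_{i\in R}e_i\Big)=\min_{\lambda\ge0}\Big(g(\lambda)+\sum_{i\in R}\delta_i(\lambda)\Big).
$$

Let $\alpha(\lambda)$ and $\beta(\lambda)$ be the maxima of $G_k(j)-\lambda j$ over $j<r$ and over $j\ge r$, respectively. Then $\delta_i$ equals $1+\beta-\alpha$ clipped to $[0,1]$. The slopes of $\beta$ are at most $-r$, and those of $\alpha$ exceed $-r$. So $\delta_i$ is non-increasing.

Now let $\delta$ and $\delta'$ be sums of such functions. Let $\lambda$ minimize $g+\delta$ and let $\lambda'$ minimize $g+\delta'$. By symmetry assume $\lambda\ge\lambda'$. Then $\delta'(\lambda)\le\delta'(\lambda')$, and so

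$$
\min(g+\delta+\delta')+\min g
\le(g+\delta+\delta')(\lambda)+g(\lambda')
\le\min(g+\delta)+\min(g+\delta').
$$

The claim follows by induction on $|R|$. □

## 7. Ranking

Fix position weights $1\ge w_1\ge\dots\ge w_m\ge0$, and put $w_j=0$ for $j>m$. Learner now outputs any ranking of the items, and gains $w_j$ if the request is at position $j$. This covers reciprocal rank, discounted cumulative gain, and costs proportional to the position.

Let $\nu_j:=w_j-w_{j+1}\ge0$. The gain of any ranking is

$$
\sum_{j=1}^m\nu_j\,\mathbf 1[\text{the request is in the top } j]. \tag{12}
$$

As proposed in [22], we run one algorithm for each capacity $j$. Let $y^j$ be its vector of item probabilities in the current trial, and put $z:=\sum_j\nu_jy^j$. The sets chosen by these algorithms need not be nested. Nevertheless, there is a random ranking that gives every item $a$ expected weight at least $z_a$.

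This is a form of Rado's theorem [17], and the proof is short. For a ranking $\pi$, let $w^\pi$ be the vector of weights it gives to the items. If no mixture of the $w^\pi$ dominated $z$, a separating hyperplane would give $p\ge0$ with $p\cdot z>p\cdot w^\pi$ for all $\pi$. But sorting the items by decreasing $p$ gives

$$
p\cdot w^\pi=\sum_j\nu_j\,(\text{sum of the } j \text{ largest entries of } p)
\ge\sum_j\nu_j\,p\cdot y^j=p\cdot z.
$$

To find the mixture in polynomial time, solve a linear program for a doubly stochastic matrix $M$ with $Mw\ge z$, and decompose $M$ into permutations.

By (12), the ranking regret is at most $\sum_j\nu_j$ times the regret of algorithm $j$, and $\sum_j\nu_j\le1$.

An *interleaving* of $K$ lists is an ordering of their slots that preserves the order within each list. It places an item at the position of the first slot holding it. Its top $j$ slots form a combined list of size $j$. Theorems 6.1 and 4.1 now give:

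**Theorem 7.1.**

*(a) For $K$ lists with duplicates and changing contents, and any weights with $m\le N$, a polynomial-time algorithm has regret at most $2\sqrt{2KT}+2$ against the best interleaving.*

*(b) Consider any family of rankings of $n$ items such that, for each $j$, the top-$j$ sets have VC dimension at most $d$. For any weights with $m\le n$, the minimax regret against this family is*

$$
O\Big(\sqrt{dT}+d\sum_j\nu_j\ln\frac{en}{j}\Big).
$$

For $w_j=1-j/n$ the sum in (b) is at most $2$. As the regret never exceeds $T$, it is then $O(\sqrt{dT})$ for any number of items. For example, items in $\mathbb R^D$ can be ranked against an adversary with regret $O(\sqrt{DT})$ relative to the best linear scoring rule without ties.

## 8. Open problems

We have shown that a learner that may hold any $N$ items attains the statistical rate against worst-case requests. Several questions remain.

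- The proof of Theorem 4.1 gives no efficient algorithm. Can its bound be attained with polynomially many calls to a batch optimizer? The playout algorithm does so when $n=O(N)$.
- The additive terms in Theorems 4.1 and 5.2 differ by a factor $\ln\ln(n/N)$. Which is correct?
- Our list algorithms are polynomial, but much slower than the $O(KN\ln N)$ time per trial of [22]. Is regret $O(\sqrt{KT})$ possible in nearly linear time, with duplicates?
- We do not charge for reloading the cache. What is the best tradeoff between regret and reloads for a family of VC dimension $d$?

## Appendix A. Derivation of Fact 2.3

Haussler's bound [11] holds for every probability measure. So the indicators of a family of VC dimension $d$ have uniform $L_2$ covering numbers at most $(C/\varepsilon)^{2d}$, for an absolute constant $C$. Apply the maximal inequality [6, Corollary 5.1] with envelope one and variance bound $k/m$. It states that if $Z$ counts $q$ independent uniform samples, then

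$$
\mathbb E\max_{A\in\mathcal A}\Big|Z(A)-\frac{q|A|}m\Big|
=O\Big(\sqrt{\frac{dqk}{m}\ln\frac{em}k}+d\ln\frac{em}k\Big).
$$

Independent Poisson counts have this distribution given their total $q$, which is Poisson with mean $\mu m$. Average over $q$ using Jensen's inequality. Replacing the centering $q|A|/m$ by $\mu|A|$ costs at most $(k/m)\,\mathbb E|q-\mu m|\le\sqrt{\mu k}$. □
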